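# Tight Bounds for Sublinear Estimation of Radius and Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that estimating the radius of the minimum enclosing ball of $n$ unit vectors to within $\varepsilon$ requires reading $\Omega(n/\varepsilon^2)$ of their coordinates. Clarkson, Hazan and Woodruff gave an $\tilde O(n/\varepsilon^2+d/\varepsilon)$-time algorithm in dimension $d$. They proved it optimal among algorithms that output a coreset or a convex combination of the points, but for the radius their bounds were a factor $1/\varepsilon$ apart. We close this gap, up to polylogarithmic factors, for all $n$, $d$ and $\varepsilon$. The same lower bound holds for estimating the margin of a classification instance, even when the margin is promised to be a constant. We also determine the cost of kernelizing the radius problem: the bound is multiplied by $q$ for the polynomial kernel of degree $q$, and by $s^{-2}$ for the Gaussian kernel of bandwidth $s$, and both factors are attained. The proofs encode an error-correcting code in the locations of about $1/\varepsilon$ slightly displaced points, so that a constant fraction of these points must be found.

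## 1 Introduction

The minimum enclosing ball (MEB) of a point set is the smallest Euclidean ball containing it. For unit vectors its radius determines the margin of the best linear classifier through the origin. In the feature space of a kernel, the ball is the support vector data description (SVDD). Often only the number is wanted, for instance to compare two feature maps or to evaluate a generalization bound.

Clarkson, Hazan and Woodruff [CHW] showed that the ball can be approximated without reading the whole input, in time $\tilde O(n/\varepsilon^2+d/\varepsilon)$. They gave two lower bounds. Estimating the squared radius takes $\Omega((n+d)/\varepsilon)$ reads. Producing a coreset, or a center that is a convex combination of the input points, takes $\tilde\Omega(n/\varepsilon^2)$ reads.

The second bound rests on a single hidden point, which the output is forced to use. That point has a negligible effect on the radius, because the center can move toward it almost for free. This left open whether the radius is cheaper than the ball by a factor of $1/\varepsilon$.

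We prove that it is not. In our hard instances about $1/\varepsilon$ points are displaced, and their number and their displacements are the same whether the radius is large or small. The radius depends on whether the displaced points, taken together, can be balanced by other points of the input. We arrange that this cannot be decided from any small constant fraction of them, however adaptively they are chosen. The construction extends to the margin and to kernels. Figure 1 lists the results.

| Quantity estimated | Lower bound in [CHW] | Lower bound here | Upper bound |
|---|---|---|---|
| MEB radius; value of a quadratic program in the simplex | $\Omega((n+d)/\varepsilon)$ | $\Omega(n/\varepsilon^2)$, §2.3 | $\tilde O(n/\varepsilon^2+d/\varepsilon)$ [CHW] |
| margin, promised to be near $\tau$ | $\Omega((n+d)/(\tau\varepsilon))$ | $\Omega(n/\varepsilon^2)$, §2.3 | $\tilde O((n+d)/\varepsilon^2)$ [CHW] |
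| radius, polynomial kernel | | $\Omega(qn/\varepsilon^2)$, §3.1 | $\tilde O(qn/\varepsilon^2+d/\varepsilon)$, §3.2 |
| radius, Gaussian kernel | | $\Omega(n/(s\varepsilon)^2)$, §3.1 | $\tilde O(n/(s\varepsilon)^2+d/\varepsilon)$, §3.2 |

*Figure 1: Numbers of entries read. The kernel algorithms of [CHW] have overheads $q$ and $s^{-4}$.*

The input is an $n\times d$ matrix $A$ with unit rows $A_i$, so knowing the row norms is of no help. An algorithm reads entries adaptively and may compute without limit. It *estimates* a quantity if, on every input, its answer is within $\varepsilon$ with probability at least $2/3$. The notation $\tilde O$ hides powers of $\log(nd/\varepsilon)$.

Our theorems have a parameter $\gamma\in[0,1]$ that governs how large $n$ must be. For $\gamma>0$, the notation $\Omega_\gamma$ hides only a positive constant depending on $\gamma$. For $\gamma=0$ it hides a factor $1/\mathrm{polylog}(1/\varepsilon)$. Throughout, $\varepsilon$ is below a constant that depends only on $\gamma$.

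**Formal Description: Margin and MEB.** Let $\Delta$ be the unit simplex in $\mathbb R^n$. The margin and the radius are
$$\sigma=\max_{\|x\|\le1}\min_i A_ix=\min_{p\in\Delta}\|A^\top p\|,\qquad R=\min_x\max_i\|A_i-x\|.$$
Thus $\sigma^2$ is the value of a quadratic program in the simplex. For unit rows,
$$R^2=1-\sigma^2. \tag{1}$$
Indeed, $\max_i\|A_i-x\|^2\ge1+\|x\|^2-2\sigma\|x\|\ge1-\sigma^2$, with equality when $x$ is $\sigma$ times an optimal classifier.

**Formal Description: Kernels.** On unit vectors, the polynomial kernel $\langle a,b\rangle^q$ and the Gaussian kernel $\exp(-\|a-b\|^2/2s^2)$ both have the form
$$F(\langle a,b\rangle),\qquad F(\rho)=\mathbf E\,\rho^J,\qquad \mathbf E J=q. \tag{2}$$
In the first case $J=q$. In the second, $J$ is Poisson with mean $q=s^{-2}$, and we assume $s\le1$. The feature vectors $\Psi(A_i)$ have unit norm. We define $\sigma$ and $R$ from them, and (1) still holds.

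### 1.1 Related work

The closest work is [CHW, §7.2–7.3]. We take from it the use of sign strings whose sums differ by about the square root of their length, and the observation that short prefixes of such strings look alike. Its lower bounds for optimal values plant one decisive entry, as does the bound of Garber and Hazan [GH] for semidefinite programs. We know of no later improvement of the $\Omega((n+d)/\varepsilon)$ bound for the radius.

Other work changes the problem or the resource. Ding [Din] obtains faster algorithms for stable instances, or by leaving some points uncovered, and Epstein and Silwal [ES] study property testing. Li, Chakrabarti and Wu [LCW] prove quantum lower bounds for constant $\varepsilon$. Giliberti, Hajiaghayi and Monemizadeh [GHM] determine how well the radius can be approximated in one streaming pass.

Several of our tools come from statistics. Priors with matching moments were used for lower bounds by Lepski, Nemirovski and Spokoiny [LNS], Juditsky and Nemirovski [JN], and Cai and Low [CL]. Blanchard, Carpentier and Gutzeit [BCG] use them to show that testing whether a Gaussian mean lies in the orthant is as hard as estimating it, up to logarithms. Our case $\gamma=0$ uses a variant of that example. For $\gamma>0$ we replace the orthant by a product of cones generated by short codes, which removes the logarithms.

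Hiding a property behind a dense transform of rounded Gaussians is an idea from the Forrelation problem [AA]. The averaging step (7) comes from one-bit compressed sensing [PV]. Lemma 4.2 is a matrix form of adaptive composition for Gaussian mechanisms; compare [ST].

## 2 Minimum Enclosing Ball and Margin Estimation

### 2.1 Intuition

This subsection is informal and is not used in the proofs.

Suppose $k$ points are pushed out of a ball by a distance $g$, in orthogonal directions. Moving the center toward all of them costs about $kg^2$ in squared radius, so we need $kg^2\approx\varepsilon$. Testing one point takes $g^{-2}$ reads, and one point in $n/k$ is displaced. The displacement is therefore noticed after $n/(kg^2)\approx n/\varepsilon$ reads, whatever $k$ is.

To do better we take $g\approx\varepsilon$ and $k\approx1/\varepsilon$, and make it necessary to find $\Omega(k)$ displaced points. Every point gets a public *tag*, stored in extra coordinates. There are $k$ pairs of tags, and a hidden sign $z_i$ selects which tag of the $i$th pair belongs to a displaced point. If the selected tags can be balanced, no motion of the center helps them all, and the radius is large. Otherwise one motion helps them all, and the radius is small.

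### 2.2 Two key lemmas

Let $K$ be a large parameter. In our applications it lies between $1/\varepsilon$ and $1/\varepsilon^2$. For $\gamma>0$, call a positive quantity *moderate* if it and its reciprocal are bounded in terms of $\gamma$ alone. For $\gamma=0$, call it moderate if both are bounded by a fixed power of $\log K$. The *advantage* of an algorithm on two distributions is the absolute difference of its acceptance probabilities. We write $x_+=\max\{x,0\}$.

The first lemma supplies the tags.

**Lemma 2.1 (Sign Lemma).** *There is an absolute constant $C_1\ge1$ such that, for all sufficiently large $K$, there are moderate $\omega,\delta\le1\le\Lambda$ with the following property. For every integer $k\in[\sqrt K,K]$ there are a set $\mathcal A$ of at most $kK^\gamma$ unit vectors in $\mathbb R^{2k}$ and distributions $\mathcal D_0,\mathcal D_1$ on pairs $(U,z)$. Here $U=(u_{i,\zeta})_{i\in[k],\zeta=\pm1}$ is a family of unit vectors in $\mathbb R^{2k}$, and $z\in\{\pm1\}^k$. They satisfy:*

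*(i) Under $\mathcal D_0$, with probability at least $0.97$, the pair is **balanced**: there are nonnegative weights $\lambda$, equal to $1/k$ on each $u_{i,z_i}$, of total at most $1$ on $\mathcal A$, and zero elsewhere, such that*
$$\Big\|\sum_u\lambda_uu\Big\|\le\frac{\omega}{100\sqrt k},\qquad \sum_{u,u'}\lambda_u\lambda_{u'}\langle u,u'\rangle^2\le\frac{C_1}k .$$

*(ii) Under $\mathcal D_1$, with probability at least $0.97$, the pair is **separated**: there is a $y$ with $\|y\|\le1$ such that, for all $i\in[k]$ and $a\in\mathcal A$,*
$$\langle y,u_{i,z_i}\rangle\ge\frac\omega{\sqrt k},\qquad\langle y,u_{i,-z_i}\rangle\ge-\frac{\Lambda\omega}{\sqrt k},\qquad\langle y,a\rangle\ge0 .$$

*(iii) An algorithm that is given $U$ and reads at most $\delta k$ coordinates of $z$ has advantage at most $0.02$.*

The second lemma makes each coordinate of $z$ expensive to read.

**Definition 2.2 (Table).** Let $m\ge1$, and let $D\ge100$ be an even perfect square. The *table* of $z$ contains a string $w\in\{\pm1\}^D$ for each $(i,\zeta,j)\in[k]\times\{\pm1\}\times[m]$. Choose $j_1,\dots,j_k\in[m]$ independently and uniformly, and call the strings $(i,z_i,j_i)$ *marked*. Given the marks, the strings are independent.

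- An unmarked string is uniform among those of sum $0$.
- A marked string is uniform among those of sum $-\sqrt D$. One of its positions, chosen independently and uniformly, is *starred*.

A query to a position returns its sign and whether it is starred.

**Lemma 2.3 (Hiding Lemma).** *There is an absolute constant $c>0$ such that, for $0<\delta\le1$, any algorithm making at most $c\delta^3kmD$ queries to the table can be simulated by reading at most $\delta k$ coordinates of $z$. For every $z$, the acceptance probability changes by at most $0.01$.*

The two lemmas are proved in §4 and §5. We use them through the following consequence.

**Corollary 2.4.** *Suppose each entry of $A$ can be computed from $U$ and at most one table query. Suppose there are two intervals, more than $2\varepsilon$ apart, such that a function of $A$ lies in the first with probability at least $0.96$ under $\mathcal D_0$, and in the second with probability at least $0.96$ under $\mathcal D_1$. Then estimating this function takes $\Omega_\gamma(kmD)$ reads.*

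*Proof.* Thresholding the estimate identifies the distribution with probability at least $0.96\cdot\frac23=0.64$, so it has advantage at least $0.28$. With at most $c\delta^3kmD$ reads, the two lemmas bound the advantage by $0.04$. ∎

### 2.3 Main Theorem

**Theorem 2.5 (Main Theorem).** *If $n\ge\varepsilon^{-1-\gamma}$ and $d\ge\varepsilon^{-2}$, then any algorithm that estimates $R^2$ must read $\Omega_\gamma(n/\varepsilon^2)$ entries of $A$.*

The hard instances have $R^2\ge3/4$, so the bound also applies to approximating $R$ within a factor $1+\varepsilon$. We deduce the theorem from a statement about margins.

**Theorem 2.6.** *Let $20\varepsilon\le\tau\le1/2$, $n\ge(\tau\varepsilon)^{-1-\gamma}$ and $d\ge\varepsilon^{-2}$. Any algorithm that estimates $\sigma$ must read $\Omega_\gamma(n/\varepsilon^2)$ entries of $A$, even under the promise $\tau-20\varepsilon\le\sigma\le\tau$.*

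*Proof.* Apply Lemma 2.1 with $K=1/(\tau\varepsilon)$, and put
$$g=20\varepsilon,\qquad k=\Big\lfloor\frac{\omega^2}{32\tau g}\Big\rfloor,\qquad m=\Big\lfloor\frac n{8k}\Big\rfloor,\qquad\beta=(\Lambda+1)g\sqrt D,$$
where $D$ is the largest even square for which $\beta\le\omega/1000$. For small $\varepsilon$ we have
$$\sqrt K\le k\le K/640,\qquad 1/k\le64\tau g/\omega^2,\qquad kmD=\Omega_\gamma(n/\varepsilon^2).$$

**The rows.** The columns form three blocks, of sizes $D$, $2k$ and $D$. Let $e_0=\mathbf 1/\sqrt D$ in the first block. The string $w$ with index $(i,\zeta,j)$ gives the row
$$\Big((\tau+\Lambda g)e_0+\frac{\beta w}{\sqrt D},\ \ \tfrac12u_{i,\zeta},\ \ \nu e_\star\Big),\qquad\nu^2=2(\tau+\Lambda g)(\Lambda+1)g .$$
Here $e_\star$ is the indicator vector of the starred position, and is zero for an unmarked string. We add an *auxiliary* row $(\tau e_0,\frac12a,0)$ for each $a\in\mathcal A\cup\{0\}$.

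The component of a row along $e_0$ is $\tau-g$ if it is marked, $\tau+\Lambda g$ if it is unmarked, and $\tau$ if it is auxiliary. Hence $\sigma\ge\tau-g$. The row $(\tau e_0,0,0)$ shows that $\sigma\le\tau$, so the promise holds.

By the choice of $\nu$, marked and unmarked rows have the same squared norm, namely $(\tau+\Lambda g)^2+\beta^2+\frac14\le1$. To obtain unit rows, replace every row $v$ by the two rows $(v,\pm\sqrt{1-\|v\|^2})$. The new column does not depend on the table. It also leaves $\sigma$ unchanged, since it cannot shorten a convex combination and splitting each weight equally cancels it. We ignore this column from now on.

There are at most $4km+2(kK^\gamma+1)\le n$ rows and $2D+2k+1\le d$ columns. We pad with copies of an auxiliary row and with zero columns.

**Separated pairs.** Given $p\in\Delta$, let $x$ be its weight on marked rows minus $\Lambda$ times its weight on unmarked rows. The component of $A^\top p$ along $e_0$ is $\tau-gx$. Its second block has inner product at least $\omega x/(2\sqrt k)$ with $y$. Therefore
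$$\|A^\top p\|^2\ge\tau^2-2\tau gx_++\frac{\omega^2x_+^2}{4k}\ge\tau^2-\frac{4\tau^2g^2k}{\omega^2}\ge\tau^2-\frac{\tau g}8 .$$
This gives $\sigma\ge\tau-g/8$.

**Balanced pairs.** Put the weights $\lambda$ on the marked and auxiliary rows, and multiply them by the factor $x\in[\frac12,1]$ that makes their total $1$. The resulting point has three orthogonal parts.

- Its component along $e_0$ is $\tau-gx$. Since $g\le\tau$, the square of this is at most $\tau^2-\frac34\tau g$.
- Its second block has squared norm at most $\omega^2/(4\cdot10^4k)\le\tau g/100$.
- The remainder is $x$ times the average of the $k$ independent vectors $(\beta w^\circ/\sqrt D,0,\nu e_\star)$ of the marked rows. Here $w^\circ$ is the projection of $w$ orthogonal to $e_0$, and has mean zero.

The expected squared norm of the remainder is at most
$$\frac{\beta^2}k+\nu^2\Big(\frac1k+\frac1D\Big)\le\frac{\tau g}{1000}.$$
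For this we used $\nu^2\le2(\Lambda+1)^2\tau g$, and the fact that $k$ and $D$ grow polynomially in $1/\varepsilon$. By Markov's inequality the squared norm is at most $\tau g/10$ with probability $0.99$. In that case $\sigma^2\le\tau^2-\tau g/2$, so $\sigma\le\tau-g/4$.

The two ranges of $\sigma$ are $g/8>2\varepsilon$ apart, and Corollary 2.4 applies. ∎

*Proof of Theorem 2.5.* Use Theorem 2.6 with $\tau=1/2$ and accuracy $2\varepsilon$. By (1), an estimate of $R^2$ gives $\sigma^2$ within $\varepsilon$. Project this number onto the promised range of $\sigma^2$ and take its square root. The result is within $\varepsilon/(1-80\varepsilon)\le2\varepsilon$ of $\sigma$. ∎

### 2.4 All ranges of the parameters

**Corollary 2.7.** *If $n$, $d$ and $1/\varepsilon$ exceed an absolute constant, the number of reads needed to estimate $R^2$ is*
$$\tilde\Theta\big(\min\{nd,\ n/\varepsilon^2+d/\varepsilon\}\big).$$

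*Proof.* The upper bound is from [CHW], and is also the case $q=1$ of Theorem 3.2 below.

For the lower bound we use the following result of [CHW, §7.2], with no restriction on sparsity. There is a constant $c'>0$ such that, for small $\varepsilon$ with $1/\varepsilon\le c'\min\{n,d\}$, estimating $R^2$ for unit rows takes $\Omega((n+d)/\varepsilon)$ reads. Since increasing $\varepsilon$ only makes the problem easier, $\Omega(d\min\{1/\varepsilon,n,d\})$ reads are always needed.

In the same way, Theorem 2.5 with $\gamma=0$ gives the bound $\tilde\Omega(n\min\{\varepsilon^{-2},n^2,d\})$.

Now consider the smallest of $n$, $\sqrt d$ and $1/\varepsilon$. If it is $n$, the first bound is $\Omega(nd)$. If it is $\sqrt d$, the second is $\tilde\Omega(nd)$. If it is $1/\varepsilon$, the two bounds are $\Omega(d/\varepsilon)$ and $\tilde\Omega(n/\varepsilon^2)$. ∎

## 3 Kernelizing the Lower Bound

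### 3.1 Polynomial and Gaussian kernels

We place the construction in a spherical cap of radius about $1/\sqrt q$. A displacement of $\varepsilon/q$ along the axis of the cap then changes kernel values by about $\varepsilon$, and it can be concealed by noise of length about $1/\sqrt q$. The second inequality in Lemma 2.1(i) controls the nonlinear terms of the kernel.

For both kernels in (2), $F'(1)=q$ and $|F''|\le\mathbf E J(J-1)\le q^2$ on $[-1,1]$. Consequently
$$\tfrac12\le F'(\rho)/q\le1\qquad\text{for }1-\tfrac1{2q}\le\rho\le1. \tag{3}$$

**Theorem 3.1.** *Consider the polynomial kernel of degree $q\ge1$, or the Gaussian kernel with $q=s^{-2}\ge1$. If $n\ge\varepsilon^{-1-\gamma}$ and $d\ge q/\varepsilon^2$, then any algorithm that estimates $R^2$ must read $\Omega_\gamma(qn/\varepsilon^2)$ entries of $A$.*

*Proof.* Apply Lemma 2.1 with $K=1/\varepsilon$, and put
$$g=16\varepsilon,\quad\alpha=\frac\omega{400\sqrt{C_1}},\quad k=\Big\lfloor\frac{\alpha^2\omega^2}{64g}\Big\rfloor,\quad m=\Big\lfloor\frac n{4k}\Big\rfloor,\quad\beta=(2\Lambda+1)g\sqrt{D/q},$$
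where $D$ is the largest even square for which $\beta\le\alpha\omega/2000$. Then $\alpha$ and $\beta$ are moderate. For small $\varepsilon$,
$$\sqrt K\le k\le\min\{K/1024,D\},\qquad\frac1k\le\frac{128g}{\alpha^2\omega^2},\qquad kmD=\Omega_\gamma(qn/\varepsilon^2).$$

**The rows.** Define
$$c_*=\sqrt{1-(\alpha^2+\beta^2)/q},\quad c_0=c_*-\frac{2\Lambda g}q,\quad\nu^2=2c_*(2\Lambda+1)g,\quad\alpha'=\sqrt{q(1-c_0^2)} .$$
For small $\varepsilon$ we have $\nu\le\beta$ and $\alpha\le\alpha'\le2\alpha$. The string $w$ with index $(i,\zeta,j)$, and the vector $a\in\mathcal A$, give respectively the rows
$$\Big(c_*e_0+\frac{\beta w}{\sqrt{qD}},\ \frac{\alpha u_{i,\zeta}}{\sqrt q},\ \frac{\nu e_\star}{\sqrt q}\Big)\qquad\text{and}\qquad\Big(c_0e_0,\ \frac{\alpha'a}{\sqrt q},\ 0\Big).$$
All of these are unit vectors. There are at most $2km+kK^\gamma\le n$ rows and $2D+2k\le d$ columns, and we pad as before.

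Write each row as $ce_0+\xi/\sqrt q$ with $\xi\perp e_0$. Then $c=c_0-g\chi/q$, where $\chi$ is $1$ for marked rows, $-2\Lambda$ for unmarked rows, and $0$ for auxiliary rows. Every $c$ is at least $1-1/(4q)$, so (3) applies to each $c$ and to $c_0^2$.

For $p\in\Delta$, let $\mathbf E_p$ denote expectation over independent rows $(c,\xi)$ and $(c',\xi')$ drawn from $p$. Put $x=\mathbf E_p\chi$ and $\bar c=\mathbf E_pc=c_0-gx/q$. Then $\sigma^2$ is the minimum over $p$ of
$$V(p)=\mathbf E_pF\big(cc'+\langle\xi,\xi'\rangle/q\big).$$

**Separated pairs.** By the binomial theorem,
$$V(p)=\mathbf E_J\sum_{j=0}^J\binom Jjq^{-j}\big\|\mathbf E_p\,c^{J-j}\xi^{\otimes j}\big\|^2 .$$
We keep the terms $j=0,1$ and apply Jensen's inequality to each. For $j=1$ we use the probability weights $l\Pr[J=l]/q$. This gives
$$V(p)\ge F(\bar c^2)+\big\|\mathbf E_p\,\xi F'(c)/q\big\|^2 .$$

The function $c\mapsto F(c^2)$ is convex, and its derivative at $c_0$ lies in $[0,2q]$. So the first term is at least $F(c_0^2)-2gx_+$. By (3) and Lemma 2.1(ii), the second block of the vector in the second term has inner product at least $\alpha\omega x/(2\sqrt k)$ with $y$. Hence, for every $p$,
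$$V(p)\ge F(c_0^2)-2gx_++\frac{\alpha^2\omega^2x_+^2}{4k}\ge F(c_0^2)-\frac g{16}. \tag{4}$$

**Balanced pairs.** Give weight $1/k$ to each marked row and weight $\lambda_a\alpha/\alpha'$ to the row of $a$. Normalize to obtain $p$, so that $x\in[\frac12,1]$. With $\Theta=q(cc'-c_0^2)+\langle\xi,\xi'\rangle$, Taylor's theorem gives
$$V(p)\le F(c_0^2)+\frac{F'(c_0^2)}q\,\mathbf E_p\Theta+\tfrac12\mathbf E_p\Theta^2 .$$
Here
$$\mathbf E_p\Theta=-gx(c_0+\bar c)+\|\mathbf E_p\xi\|^2\le-\tfrac34g+\|\mathbf E_p\xi\|^2,$$
and $|q(cc'-c_0^2)|\le2g$ on the support of $p$.

Split $\xi$ into its second block $\xi_{\rm t}$ and the rest, $\xi_{\rm n}$. For either part, set
$$W_\bullet=\|\mathbf E_p\xi_\bullet\|^2+2\,\mathbf E_p\langle\xi_\bullet,\xi'_\bullet\rangle^2 .$$
Using (3), we obtain
$$V(p)\le F(c_0^2)-\tfrac38g+4g^2+W_{\rm t}+W_{\rm n}. \tag{5}$$

Lemma 2.1(i) and the bound $\alpha\alpha'\le2\alpha^2$ give
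$$W_{\rm t}\le\frac{\alpha^2\omega^2}{10^4k}+\frac{8C_1\alpha^4}k\le0.02g .$$

The part $\xi_{\rm n}$ vanishes on auxiliary rows. On marked rows it takes $k$ independent values $(\beta w^\circ/\sqrt D,0,\nu e_\star)$, each of squared norm at most $2\beta^2$. By symmetry, the covariance of $w^\circ/\sqrt D$ is a multiple of the projection onto $e_0^\perp$, and it has trace at most $1$. So the inner product of two different values has mean $\nu^2/D\le\beta^2/D$, and second moment at most $\beta^4/(D-1)+\nu^4/D\le3\beta^4/D$.

The expectation of $W_{\rm n}$ over the table is therefore at most
$$\frac{2\beta^2+8\beta^4}k+\frac{\beta^2+6\beta^4}D\le\frac{4\beta^2}k .$$
With probability $0.99$ we have $W_{\rm n}\le400\beta^2/k\le0.02g$, and then (5) gives $\sigma^2\le F(c_0^2)-g/4$.

This is $3g/16=3\varepsilon$ below the bound in (4). The theorem follows from (1) and Corollary 2.4. ∎

### 3.2 A matching algorithm

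We use the product and Poisson estimators of [CHW, §6]. Written in the form (2), the Gaussian estimator needs no variance reduction, which lowers its cost from $s^{-4}$ to $s^{-2}$. For a short analysis, we run these estimators inside the greedy iteration of Bădoiu and Clarkson [BC].

**Theorem 3.2.** *For either kernel, $R^2$ can be estimated with $\tilde O(qn/\varepsilon^2+d/\varepsilon)$ reads.*

*Proof.* Suppose the row $b$ has been read in full. An $\ell_2$-sample of another row $a$ picks $j$ with probability $b(j)^2$ and returns $a(j)/b(j)$. The product of $J$ independent $\ell_2$-samples has mean $F(\langle a,b\rangle)$, second moment at most $1$, and expected cost $q$.

Start with counters $S_1=\dots=S_n=0$ and an arbitrary index $i_1$. For $t=1,\dots,T$:

1. Read row $i_t$ in full.
2. For each $i$, form $T$ fresh estimates of $F(\langle A_i,A_{i_t}\rangle)$. Clip each to $[-T,T]$ and add their average to $S_i$.
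3. Let $i_{t+1}$ minimize $S_i$.

Let $y_t=\sum_{l\le t}\Psi(A_{i_l})$. The output is $1-\|y_T/T\|^2$, which is determined by the rows read.

Clipping biases an estimate by at most $1/(4T)$. Thus $S_i-\langle y_t,\Psi(A_i)\rangle$ is within $1/4$ of a martingale whose increments are bounded by $2$ and whose total conditional variance is at most $1$. By Fact A.2, with probability $0.9$ all these errors remain below some $E=O(\log n)$.

Since $\min_i\langle y_t,\Psi(A_i)\rangle\le\sigma\|y_t\|$, we then have $\|y_{t+1}\|^2\le(\|y_t\|+\sigma)^2+4E+1$. By the Cauchy–Schwarz inequality,
$$\frac{\|y_{t+1}\|^2}{t+1}\le\frac{\|y_t\|^2}t+\sigma^2+\frac{4E+1}{t+1}.$$
Summing over $t$ gives $\sigma^2\le\|y_T/T\|^2\le\sigma^2+O(E\log T/T)$, so $T=\tilde O(1/\varepsilon)$ suffices.

The expected number of reads is at most $qnT^2+dT$. Stopping at ten times this number adds at most $0.1$ to the failure probability. ∎

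In particular, for $n\ge1/\varepsilon$ and $q/\varepsilon^2\le d\le qn/\varepsilon$, the complexity is $\tilde\Theta(qn/\varepsilon^2)$.

## 4 The Sign Problem

### 4.1 Probabilistic Lemmas

We first construct two priors. One is supported on the generators of a cone, the other is often far from that cone, and Gaussian noise makes them indistinguishable.

**Lemma 4.1.** *For all sufficiently large $K$ there are $b=O(\log K)$, moderate $\eta,\mu\le1$, and finitely supported distributions $P_0,P_1$ on $[-1,1]^b$ such that:*

*(a) $P_0$ is supported on at most $32K^\gamma/\mu$ points.*

*(b) For each $\theta\in\operatorname{supp}P_1$ there is a $y(\theta)\in[-1,1]^b$ with $\langle y(\theta),\theta\rangle\ge0$ and with $\langle y(\theta),\theta'\rangle\le0$ for all $\theta'\in\operatorname{supp}P_0$. Moreover, $\mathbf E_{P_1}\langle y(\theta),\theta\rangle\ge\mu b$.*

*(c) The laws of $\eta\theta+N(0,I_b)$ under $P_0$ and $P_1$ have total variation distance at most $1/(100K)$.*

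*Proof.* **Case $\gamma>0$.** Let $\ell=\lceil(\gamma/8)\log_2K\rceil$ and $b=128\ell$. There is an $8\ell\times64\ell$ matrix over $\mathbb F_2$ in which every $\ell$ columns are linearly independent. To see this, choose the columns greedily, as in the Gilbert–Varshamov bound. Each column must avoid at most $\sum_{j<\ell}\binom{64\ell}j\le(64e)^\ell<2^{8\ell}$ vectors.

Let $\mathcal C\subseteq\{\pm1\}^{64\ell}$ be the row space of this matrix, written with signs. Then $|\mathcal C|\le2^{8\ell}\le256K^\gamma$, and any $\ell$ coordinates of a uniform element of $\mathcal C$ are independent and uniform.

Let $\theta=(\mathbf 1_{64\ell},c)$, where $c$ is uniform in $\mathcal C$ under $P_0$, and uniform in $\{\pm1\}^{64\ell}$ under $P_1$. The two priors agree on all polynomials of degree less than $\ell$.

Under $P_1$, Hoeffding's inequality and a union bound show that $\langle c,c'\rangle\le32\ell$ for all $c'\in\mathcal C$, except with probability at most $2^{8\ell}e^{-8\ell}\le1/2$. When this event holds, let $y(\theta)=(-\frac12\mathbf 1,c)$, for which $\langle y(\theta),\theta\rangle=b/4$. Otherwise let $y(\theta)=0$. This proves (a) and (b) with $\mu=1/8$.

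Take $\eta=2^{-16/\gamma}/20$. Then $e\eta^2b/\ell\le2^{-32/\gamma}$, and Lemma A.3 bounds the distance in (c) by $\sqrt2K^{-2}$.

**Case $\gamma=0$.** Let $b=1$ and $\ell=\lceil\log_2K\rceil$. Let $X+\ell$ be binomial with parameters $2\ell$ and $\frac12$, and put $\theta=(X^2-1)/\ell^2$. Let $P_0$ be the law of $\theta$ given that $X$ is odd, and $P_1$ its law given that $X$ is even.

For every polynomial $f$ of degree less than $2\ell$ we have $\mathbf E(-1)^Xf(X)=0$. So the priors agree on polynomials in $\theta$ of degree less than $\ell$.

The support of $P_0$ consists of at most $\ell$ nonnegative numbers. Let $y(\theta)=-1$ when $\theta<0$, that is, when $X=0$, and let $y(\theta)=0$ otherwise. Since $\Pr[X=0\mid X\text{ even}]\ge1/(2\ell)$, both (a) and (b) hold with $\mu=1/(2\ell^3)$. With $\eta=1/4$, Lemma A.3 again gives the bound $\sqrt2K^{-2}$. ∎

The next lemma disposes of adaptivity.

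**Lemma 4.2.** *Let $g_1,\dots,g_k\in\mathbb R^r$ and $Q\le k$ satisfy $\sum_{i\in S}g_ig_i^\top\preceq\eta^2I$ for every set $S$ of $Q$ indices. Let $f_i=\langle g_i,\theta\rangle+N(0,1)$, with independent noise. For any two finitely supported priors on $\theta$, the advantage of an algorithm that adaptively reads at most $Q$ of the $f_i$ is at most the total variation distance between the two laws of $\eta\theta+N(0,I_r)$.*

*Proof.* Fix the algorithm's coins, and assume that it reads a set $S$ of exactly $Q$ indices. When it finishes, let $M=\eta^2I-\sum_{i\in S}g_ig_i^\top\succeq0$, and reveal also $f'=M^{1/2}\theta+N(0,I_r)$.

The answers, listed in the order received and followed by $f'$, form a vector in $\mathbb R^{Q+r}$. Given $\theta$, the chain rule shows that its density with respect to the standard Gaussian measure is
$$\exp\big(\langle\theta,Z\rangle-\tfrac12\eta^2\|\theta\|^2\big),\qquad Z=\sum_{i\in S}f_ig_i+M^{1/2}f'.$$
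This density integrates to $1$ for every $\theta\in\mathbb R^r$. Hence, under the standard Gaussian measure, $Z$ has the moment generating function of $N(0,\eta^2I)$, and so has that law.

Let $\pi$ be the difference of the two priors and let $G\sim N(0,I_r)$. The distance between the two laws of the extended transcript is therefore
$$\tfrac12\,\mathbf E\Big|\int\exp\big(\eta\langle\theta,G\rangle-\tfrac12\eta^2\|\theta\|^2\big)\,d\pi(\theta)\Big| .$$
This is exactly the distance between the two laws of $\eta\theta+N(0,I_r)$. ∎

### 4.2 Proof of the Sign Lemma

Take $b,\eta,\mu,P_0,P_1$ from Lemma 4.1. Let $C_0=3C$, where $C\ge1$ is the constant of Fact A.1. Set
$$B=\frac{10^5C_0^2}{\eta\mu},\qquad\kappa=\frac\eta{C_0B},\qquad\rho=\frac{\kappa\mu}4,\qquad L=\frac{C_0^2}\rho,$$
$$\omega=\frac\rho{16C_0},\qquad\Lambda=\frac{8L}\rho,\qquad\delta=\frac1{64B^8},\qquad C_1=9C_0^2 .$$
All of these are moderate, and $11/B^2\le\omega/100$.

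Given $k$, put $t=\lfloor k/(bB^4)\rfloor$ and $r=bt$. Since $k\ge\sqrt K$ and $K$ is large, we have $t\ge400/\mu$ and $k/(2B^4)\le r\le k/B^4$.

**The distributions.** Let $\theta=(\theta_1,\dots,\theta_t)\in\mathbb R^r$ have independent blocks, drawn from $P_0$ for $\mathcal D_0$ and from $P_1$ for $\mathcal D_1$. Let $H$ be an independent $k\times r$ matrix of uniform signs, with rows $h_i$. Put
$$f_i=\frac{\eta}{C_0\sqrt r}\langle h_i,\theta\rangle+N(0,1).$$
Given these values, draw the $z_i\in\{\pm1\}$ independently with means $\operatorname{clip}(f_i)/B$, where $\operatorname{clip}$ truncates to $[-B,B]$.

The tags lie in $\mathbb R^k\times\mathbb R^r\subseteq\mathbb R^{2k}$. They are the unit vectors
$$u_{i,\zeta}=\frac1{c_u}\Big(e_i-\frac{\mathbf 1}k,\ \frac{\zeta h_i}{\sqrt k}\Big),\qquad c_u=\sqrt{1+\frac{r-1}k}\in[1,2].$$
For each $j\in[t]$ and each nonzero $\theta'\in\operatorname{supp}P_0$, the set $\mathcal A$ contains the vector that equals $-\theta'/\|\theta'\|$ on the $j$th block of $\mathbb R^r$ and is zero elsewhere. Thus $|\mathcal A|\le32tK^\gamma/\mu\le kK^\gamma$.

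**Two likely events.** Let $Q=\lfloor r^2/(16k)\rfloor$, so that $\lfloor\delta k\rfloor\le Q\le r$. The number of sets of $Q$ rows is at most $(ek/Q)^Q\le e^{2\sqrt{Qk}}\le e^{r/2}$. Apply Fact A.1 with $x=\sqrt r$ and take a union bound. With probability $0.99$,
$$\|H\|\le C_0\sqrt k,\qquad\|H_S\|\le C_0\sqrt r\ \text{ for every set $S$ of $Q$ rows}. \tag{6}$$

Next let $v=\frac1k\sum_iz_ih_i$, and condition on $\theta$. We have $\mathbf E[f_ih_i]/B=\kappa\theta/\sqrt r$. Also $\mathbf Ef_i^4\le3(\mathbf Ef_i^2)^2\le12$ and $|f_i-\operatorname{clip}(f_i)|\le f_i^2/(4B)$, so $\mathbf E(f_i-\operatorname{clip}(f_i))^2\le B^{-2}$.

Since $\mathbf Eh_ih_i^\top=I$, the Cauchy–Schwarz inequality gives $\|\mathbf Ev-\kappa\theta/\sqrt r\|\le B^{-2}$. The vectors $z_ih_i$ are independent, so $\mathbf E\|v-\mathbf Ev\|^2\le r/k\le B^{-4}$. By Markov's inequality, with probability $0.99$,
$$\|v-\kappa\theta/\sqrt r\|\le11/B^2\le\omega/100. \tag{7}$$

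**Proof of (i).** Assume (6) and (7). The average of the tags $u_{i,z_i}$ is $(0,v)/(c_u\sqrt k)$. For each nonzero block $\theta_j$, give the corresponding element of $\mathcal A$ the weight
$$\lambda_j=\frac{\kappa\|\theta_j\|}{c_u\sqrt{rk}}\le\frac1{\sqrt{tk}} .$$
These weights sum to at most $\sqrt{t/k}\le1$. We have $\sum_u\lambda_uu=(0,\,v-\kappa\theta/\sqrt r)/(c_u\sqrt k)$, so the first inequality follows from (7).

The sum in the second inequality equals $\|\sum_u\lambda_uuu^\top\|_F^2$. The tags contribute a positive semidefinite matrix of trace $1$, whose spectral norm is at most $(1+C_0^2)/k$ by (6). Its Frobenius norm is therefore at most $2C_0/\sqrt k$. The chosen elements of $\mathcal A$ are orthonormal, so they contribute Frobenius norm $(\sum_j\lambda_j^2)^{1/2}\le1/\sqrt k$. The total is at most $3C_0/\sqrt k$, as required.

**Proof of (ii).** Let $y_0=(y(\theta_1),\dots,y(\theta_t))/\sqrt r$, so that $\|y_0\|\le1$. The number $\langle y_0,\theta\rangle/\sqrt r$ is an average of $t$ independent, identically distributed variables in $[0,1]$ with mean at least $\mu$. By Chebyshev's inequality it is at least $\mu/2$, except with probability at most $4/(\mu t)\le0.01$.

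Assume this event, together with (6) and (7). Then $\langle y_0,v\rangle\ge2\rho-\omega/100\ge\rho$. Writing $\phi_i=\langle h_i,y_0\rangle$, we have
$$\frac1k\sum_iz_i\phi_i\ge\rho,\qquad\frac1k\sum_i\phi_i^2\le C_0^2 .$$

So $y_0$ separates the selected tags on average. We use the first $k$ coordinates to make the separation hold for each of them. Let
$$\psi_i=-z_i\phi_i+2(|\phi_i|-L)_+,\qquad Y=(\psi/\sqrt k,\ y_0).$$
Because $(|\phi|-L)_+\le\phi^2/(4L)$, the mean of the $\psi_i$ satisfies $\bar\psi\le-\rho+C_0^2/(2L)=-\rho/2$. Because $|\psi_i|\le3|\phi_i|$, we have $\|Y\|\le4C_0$. Finally,
$$c_u\sqrt k\,\langle Y,u_{i,\zeta}\rangle=(\zeta-z_i)\phi_i+2(|\phi_i|-L)_+-\bar\psi .$$
The right side is at least $\rho/2$ when $\zeta=z_i$, and at least $-2L$ otherwise. Lemma 4.1(b) gives $\langle Y,a\rangle\ge0$ for all $a\in\mathcal A$. Thus $y=Y/(4C_0)$ has the required properties.

**Proof of (iii).** The family $U$ is a function of $H$, which has the same law under both distributions and is independent of $\theta$. Fix an $H$ satisfying (6). A read of $z_i$ can be simulated by a read of $f_i$, and the vectors $g_i=\eta h_i/(C_0\sqrt r)$ satisfy the hypothesis of Lemma 4.2.

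That lemma and Lemma 4.1(c), applied to each of the $t$ blocks, bound the advantage by $t/(100K)\le0.01$. The failure of (6) adds at most $0.01$. ∎

## 5 Hiding the Signs

*Proof of Lemma 2.3.* Put $\varphi=\delta/1200$, and suppose the algorithm makes at most $\varphi^3kmD/4$ queries. Given the marks, the strings are independent, and the law of each is invariant under permutations of its positions. We may therefore assume that every string is read from left to right. Call its first $h=\lfloor\varphi^2D/4\rfloor$ positions the *prefix*.

**Prefixes reveal little.** Suppose $l<h$ signs have been read, and $a$ of them were positive. In an unmarked string, the next sign is positive with probability $(D/2-a)/(D-l)\in[0.49,0.51]$. In a marked string this probability is smaller by $\sqrt D/(2(D-l))\le0.51/\sqrt D$.

The relative entropy of a coin of bias $x'$ from one of bias $x$ is at most $(x-x')^2/(x(1-x))$, which here is at most $2/D$. By the chain rule and Pinsker's inequality, the signs of marked and unmarked prefixes have total variation distance at most $\sqrt{h/D}\le\varphi/2$. The star lies in the prefix with probability $h/D\le\varphi/2$.

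The two prefix laws are thus within distance $\varphi$. They can be written as
$$(1-\varphi)\Pi+\varphi\Pi_{\rm marked}\qquad\text{and}\qquad(1-\varphi)\Pi+\varphi\Pi_{\rm unmarked},$$
with a common distribution $\Pi$.

**The simulation.** The simulator draws $j_1,\dots,j_k$ itself. It *flags* each string independently with probability $\varphi$, and draws the prefixes of unflagged strings from $\Pi$. It *opens* the flagged strings at the start, and opens any other string when the algorithm first reads past its prefix.

To open $(i,\zeta,j)$, it tests whether $j=j_i$. If not, the string is unmarked. If so, it reads $z_i$ to find out whether the string is marked. It then draws the prefix, if the string is flagged, from $\Pi_{\rm marked}$ or $\Pi_{\rm unmarked}$. It draws the rest of the string from the correct conditional law. This reproduces the algorithm's view exactly.

**Counting the reads of $z$.** Let $X$ be the number of strings opened. Opening an unflagged string costs the algorithm more than $\varphi^2D/4$ queries. Hence
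$$\mathbf EX\le2\varphi km+\varphi km=3\varphi km .$$

Fix $z$. The execution depends on $j_1,\dots,j_k$ only through the outcomes of the tests. So until a test for $i$ succeeds, $j_i$ is conditionally uniform among the values not yet tested.

If at most $m/2$ values have been tested for $i$, all without success, the next test succeeds with probability at most $2/m$. Successes of this kind account for at most $2\mathbf EX/m$ reads of $z$ in expectation. Every other read belongs to an index $i$ with more than $m/2$ tests, and there are at most $2X/m$ such indices.

The expected number of coordinates read is therefore at most $4\mathbf EX/m\le12\varphi k=\delta k/100$. We stop the simulation if it would read more than $\delta k$ coordinates. By Markov's inequality this happens with probability at most $0.01$. ∎

## 6 Concluding Remarks

The MEB algorithm of [CHW] is optimal up to polylogarithmic factors even if only the radius is requested. For unit vectors, the overhead of polynomial kernels in the $n/\varepsilon^2$ term cannot be reduced. The overhead of Gaussian kernels can be reduced from $s^{-4}$ to $s^{-2}$, and no further.

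Two questions remain. For $n\ge\varepsilon^{-1-\gamma}$ with $\gamma>0$, our lower bounds lose only a constant factor, but the upper bounds contain logarithms, and we do not know whether any of them is necessary for the radius. For nonlinear kernels, we have not determined whether the term $d/\varepsilon$ is necessary when $d$ exceeds $qn/\varepsilon$.

## A Main Tools

**Fact A.1** ([Ver, Theorem 4.4.5]). *There is an absolute constant $C\ge1$ such that, for every $x>0$, an $l\times r$ matrix of independent uniform signs has spectral norm at most $C(\sqrt l+\sqrt r+x)$ with probability at least $1-2e^{-x^2}$.*

**Fact A.2** ([Fre]). *Let $M_t$ be a martingale with $M_0=0$, whose increments are at most $V$ in absolute value and whose conditional variances sum to at most $W$. Then*
$$\Pr\big[\max_t|M_t|\ge x\big]\le2\exp\Big(-\frac{x^2}{2W+2Vx/3}\Big).$$

The last tool is the standard moment-matching estimate (compare [CL]), in the multivariate form that we need.

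**Lemma A.3.** *Let $P_0,P_1$ be distributions on $[-1,1]^b$ that agree on all polynomials of degree less than $\ell$. Suppose $x=e\eta^2b/\ell\le1/2$. Then the two laws of $\eta\theta+N(0,I_b)$ have total variation distance at most $\sqrt2\,x^{\ell/2}$.*

*Proof.* Let $p_0,p_1$ be the two densities, let $\phi$ be the standard Gaussian density, and let $\pi=P_0-P_1$. A Gaussian integration gives
$$\int\frac{(p_0-p_1)^2}\phi=\iint e^{\eta^2\langle\theta,\theta'\rangle}\,d\pi(\theta)\,d\pi(\theta').$$
Expand the exponential. The terms of degree $j<\ell$ vanish. Each remaining term is at most $4(\eta^2b)^j/j!\le4x^j$, so the integral is at most $8x^\ell$. By the Cauchy–Schwarz inequality, $\frac12\int|p_0-p_1|\le\frac12\sqrt{8x^\ell}$. ∎
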